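# Choosing the Inspection Grid after the Data: The Level of Cumulative Chi-Squared Tests in Step-Stress Life Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the failure times of a step-stress test are grouped for a goodness-of-fit check, the $p$-value depends on the inspection grid. We determine how far it can be lowered under the null hypothesis by choosing the grid after the data, with no bound on the number of inspection times. The tests are Taguchi's cumulative chi-squared test, its version with constant weights, and Pearson's test, fitted by minimum density power divergence with tuning parameter $\beta$. For every $\beta>0$, a search among almost equally spaced grids makes each of the three tests reject with probability tending to one, at any nominal level. Pearson's test behaves in the same way for $\beta=0$. For the cumulative tests with $\beta=0$, the search turns a small nominal level $\alpha$ into an asymptotic level $\alpha\exp\{\Theta(\log^{1/3}(1/\alpha))\}$. For a known parameter we find the exact constant in the exponent, by identifying the maximally selected statistic with the energy of the least concave majorant of the absolute cumulative residuals.

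*Keywords:* concave majorant; cumulative exposure model; density power divergence; goodness-of-fit; maximally selected statistic; weighted chi-square distribution.

## 1 Introduction

In a simple step-stress life test the stress is raised once, at a prefixed time, and the fitted model is used to extrapolate to normal operating conditions. The fit is often checked from the numbers of failures between inspection times. Martín (2026) proposes for this purpose the cumulative chi-squared statistics of Taguchi (1974) and Nair (1986), with the parameters estimated by minimum density power divergence (Basu et al., 1998). For a fixed grid and every tuning parameter $\beta\ge0$, she shows that a weighted chi-square calibration has the correct asymptotic size. Related statistics with maximum likelihood estimation, the case $\beta=0$, were treated by Lockhart, Spinelli and Stephens (2007).

Two features of that work suggest a further question. First, the light bulbs of its application were monitored continuously, and the grids were chosen by the analyst. The three grids reported give $p$-values $0.080$, $0.117$ and $0.410$ for Taguchi's statistic. Second, the statistics have one term per inspection time, with no factor for the size of the cell. Whoever chooses the grid therefore also chooses how the residuals are weighted. Martín (2026) reports all three grids and selects none. We ask what remains of the level if only the smallest $p$-value, over all plausible grids, is reported.

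That Pearson's test is sensitive to the choice of cells has been known since Gumbel (1943), and Rolke (2026) warns against selecting them by the $p$-value. The theory of random cells (Moore and Spruill, 1975; Pollard, 1979) requires the cells to converge, which excludes such a selection. The closest results concern maximally selected statistics. For one cut point chosen in a fixed range, the approximation of Miller and Siegmund (1982) gives a level of order $\alpha\log(1/\alpha)$. Hothorn and Zeileis (2008) treat finite families of partitions. We know of no result for cumulative statistics when both the number and the positions of the cut points are free.

We obtain three results.

1. With any $\beta>0$, or with Pearson's statistic, $L$ suitably chosen and almost equally spaced inspection times give a $p$-value exponentially small in $L$ (Theorem 1). This is to be expected for Pearson's statistic. For the cumulative statistics it is caused by the robust estimator.
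2. With maximum likelihood, the cumulative tests survive an unlimited search. The level is multiplied by $\exp\{\Theta(\log^{1/3}(1/\alpha))\}$, which grows faster than every power of $\log(1/\alpha)$ and more slowly than every power of $1/\alpha$ (Theorem 2).
3. For a known parameter, the search has a closed-form solution (Proposition 2), and the constant in the exponent is explicit (Theorem 3).

Throughout, the null hypothesis is true and the sample size tends to infinity before $\alpha$ tends to zero.

## 2 Model, tests and families of grids

### 2.1 Design and data

The stress changes at $\tau_1$ and the test ends at $\tau_2$. The lifetimes $X_1,\dots,X_n$ are independent and are observed up to $\tau_2$. We parametrise the exponential cumulative exposure model by the two failure rates $\theta=(\theta_1,\theta_2)^\top\in(0,\infty)^2$:
$$
F_\theta(t)=1-e^{-\theta^\top d(t)},\qquad d(t)=\big(\min(t,\tau_1),\,(t-\tau_1)_+\big)^\top .
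$$
The true value is $\theta^*$. We write $F=F_{\theta^*}$, and $\dot F(t)=(1-F(t))d(t)$ for the gradient in $\theta$ at $\theta^*$. The empirical distribution function is $\widehat F$.

A *grid* is a set $G=\{t_1<\dots<t_L\}\subset(0,\tau_2]$ that contains $\tau_1$ and $\tau_2$ and has $L\ge3$ points. With $t_0=0$, cell $j\le L$ is $(t_{j-1},t_j]$ and has length $\Delta_j$. Cell $L+1$ is $(\tau_2,\infty)$. Cell $j$ has indicator $\mathbf 1_j$, probability $\pi_j(\theta)$ and observed proportion $\widehat p_j$. Omitted arguments are equal to $\theta^*$.

### 2.2 The estimator and the statistics

For $\beta>0$, the estimator $\widehat\theta=\widehat\theta_{\beta,G}$ minimises
$$
\sum_{j=1}^{L+1}\big\{\pi_j(\theta)^{1+\beta}-(1+\beta^{-1})\,\widehat p_j\,\pi_j(\theta)^\beta\big\}.
$$
For $\beta=0$ it maximises the multinomial likelihood. The cumulative statistics are
$$
T(G)=n\sum_{j=1}^L w\big(F_{\widehat\theta}(t_j)\big)\big(\widehat F(t_j)-F_{\widehat\theta}(t_j)\big)^2,
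$$
with $w(x)=1/(x(1-x))$ for Taguchi's statistic $T^{\rm CS}$ and $w=1$ for $T^{\rm C}_1$. Pearson's statistic at $\widehat\theta$ is denoted by $X^2$.

To compare grids, we place their limits on one probability space. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$. Let $\mathbb W$ be the centred Gaussian process on $L^2(F)$ with covariance $\langle\cdot,\cdot\rangle$, and let $\mathbb G_n$ be the empirical process. Put $w_j=w(F(t_j))$, $s_j=\nabla\log\pi_j$, and
$$
e_t=\mathbf 1_{(0,t]}-F(t),\qquad \psi_G=\sum_{j=1}^{L+1}\pi_j^\beta s_j(\mathbf 1_j-\pi_j),\qquad A_G=\sum_{j=1}^{L+1}\pi_j^{1+\beta}s_js_j^\top ,
$$
$$
r_{G,t}=e_t-\dot F(t)^\top A_G^{-1}\psi_G,\qquad Q_G=\sum_{j=1}^Lw_j\,\mathbb W(r_{G,t_j})^2 .
$$
Let $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ be the eigenvalues of the matrix $\big(\sqrt{w_iw_j}\,\langle r_{G,t_i},r_{G,t_j}\rangle\big)$, and let $\Lambda(G)$ be their sum.

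We use the following results of Martín (2026, Proposition 2, Theorem 1 and Corollary 1). For fixed $G$ and $\beta$, the estimator exists with probability tending to one, and
$$
\sqrt n(\widehat\theta-\theta^*)=A_G^{-1}\mathbb G_n\psi_G+o_P(1). \tag{1}
$$
The limit $Q_G$ of $T(G)$ is a weighted chi-square variable with exactly $L-2$ positive weights $\lambda_i(G)$. Their values $\widehat\lambda_i(G)$ at $\widehat\theta$ are consistent. The $p$-value $p_n(G)$ is computed from the limit law evaluated at $\widehat\theta$, and Pearson's test is calibrated in the same way. We set $p_n(G)=1$ if the estimator does not exist.

By (1), the $p$-values of finitely many grids converge jointly in law. The limit $p(G)$ is the survival function of the limiting statistic, evaluated at that statistic.

### 2.3 Families of grids

We consider two families.

**Balanced grids.** For $K>1$, the family $\mathcal G_K$ consists of all grids with $\max_j\Delta_j\le K\min_j\Delta_j$. The three light-bulb grids belong to $\mathcal G_{3/2}$.

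**Refinements.** Let $G_0$ be a grid with a point in each of $(0,\tau_1)$ and $(\tau_1,\tau_2)$. The family $\mathcal G(G_0)$ consists of all grids that contain $G_0$ and have the same first inspection time. The added points may cluster arbitrarily.

Neither family bounds $L$, even in terms of $n$. For a family $\mathcal G$ and a nominal level $\alpha$, define
$$
p_n^*=\inf_{G\in\mathcal G}p_n(G),\qquad \alpha_-=\liminf_{n\to\infty}\mathrm P(p_n^*\le\alpha),\qquad \alpha_+=\limsup_{n\to\infty}\mathrm P(p_n^*\le\alpha),
$$
and put $\ell=\log(1/\alpha)$. The model is refitted on every grid. Probabilities are outer probabilities where necessary.

## 3 The level after a search over grids

### 3.1 The robust fit and Pearson's statistic

**Theorem 1.** *Let $K>1$. Consider $T^{\rm CS}$ or $T_1^{\rm C}$ with $\beta>0$, or $X^2$ with $\beta\ge0$. There is $c>0$ such that*
$$
\lim_{L\to\infty}\liminf_{n\to\infty}\mathrm P\big(p_n(G)<e^{-cL}\text{ for some }G\in\mathcal G_K\text{ with at most }L\text{ points}\big)=1 .
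$$
*In particular, $\alpha_-=1$ for the family $\mathcal G_K$ and every $\alpha>0$. For $\beta>0$, the display also holds with the inequality $\sqrt n\,|\widehat\theta_{\beta,G}-\theta^*|>c\sqrt L$ in place of $p_n(G)<e^{-cL}$.*

All proofs are given in the Appendix.

*Remark 1.* The estimating function $\psi_G$ gives each failure a weight $\pi_j^\beta$ that depends on the width of its cell. One can make the cells slightly wider where failures happen to be in excess, and slightly narrower elsewhere. The weights are then correlated with the noise, and the errors accumulate instead of cancelling. For $\beta=0$ all these weights equal one.

### 3.2 The maximum likelihood fit

In this subsection $\beta=0$, the statistic is $T^{\rm CS}$ or $T_1^{\rm C}$, and $\mathcal G$ is $\mathcal G_K$ or $\mathcal G(G_0)$. The positive constants $c$ and $C$ may depend on the design, on $\theta^*$ and on the family.

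**Lemma 1.** *For every $G\in\mathcal G$,*
$$
cL\le\lambda_1(G)\le\Lambda(G)\le CL,\qquad \sum_{j=1}^L w_j\sqrt{t_j}\le CL .
$$

**Proposition 1.** *With probability tending to one, the estimator exists for all $G\in\mathcal G$ simultaneously. Moreover, $\sup_{G}\sqrt n\,|\widehat\theta_{0,G}-\theta^*|=O_P(1)$ and*
$$
\sup_{G\in\mathcal G}\frac{T(G)}{\widehat\lambda_1(G)}\xrightarrow[n\to\infty]{\mathcal L}S_{\mathcal G}=\sup_{G\in\mathcal G}\frac{Q_G}{\lambda_1(G)} .
$$
*For $x\ge1$, the limit satisfies $\mathrm P(S_{\mathcal G}\ge x)\le\exp(-x/2+Cx^{1/3})$.*

**Theorem 2.** *For all sufficiently small $\alpha$,*
$$
\alpha\,e^{c\,\ell^{1/3}}\le\alpha_-\le\alpha_+\le\alpha\,e^{C\,\ell^{1/3}} .
$$

*Remark 2.* For each $\varepsilon\in(0,1)$, a constant multiple of $(p_n^*)^{1-\varepsilon}$ is therefore an asymptotically valid $p$-value at $\theta^*$. In the cases of Theorem 1, no fixed positive threshold for $p_n^*$ gives a valid test. The exponent $1/3$ is the same for grids that are equally spaced to within one per cent and for arbitrary refinements.

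## 4 The exact constant for a known parameter

Suppose now that $\theta^*$ is known and replaces $\widehat\theta$, so that $r_{G,t}=e_t$. This is the one-sample setting of Taguchi's statistic, and the exponential form of $F$ plays no role. Take $\mathcal G=\mathcal G(G_0)$ and measure time by the odds $x=F(t)/(1-F(t))$. The range $[\min G_0,\tau_2]$ becomes an interval $[a,b]$ with $0<a<b$. Put
$$
y_n(x)=\sqrt n\,\frac{\widehat F(t)-F(t)}{1-F(t)},\qquad \kappa=\operatorname{arcosh}\sqrt{b/a}.
$$
On $[a,b]$, the process $y_n$ converges in law to a standard Brownian motion $B$.

For a bounded function $y$ on $[a,b]$, let $\bar y$ be the least nonnegative concave function on $[0,\infty)$ with $\bar y\ge y$ on $[a,b]$. Its energy is
$$
\mathcal E(y)=\int_0^\infty\bar y'(x)^2\,dx .
$$

**Proposition 2.** *For either cumulative statistic and every $n$, almost surely,*
$$
\sup_{G\in\mathcal G(G_0)}\frac{T(G)}{\lambda_1(G)}=\mathcal E(|y_n|).
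$$
*This variable converges in law to $S=\mathcal E(|B|)$.*

Thus one concave majorant performs the whole search. By Brownian scaling, the law of $S$ depends only on the odds ratio $b/a$. Its quantiles give critical values for $T(G)/\lambda_1(G)$ that are asymptotically valid for all grids at once.

**Proposition 3.** *As $x\to\infty$,*
$$
\log\mathrm P(S>x)=-\frac x2+\frac32(\kappa^2x)^{1/3}+O(\log x).
$$

**Theorem 3.** *For a known parameter, the family $\mathcal G(G_0)$ and either cumulative statistic,*
$$
\alpha_\pm=\alpha\exp\Big\{\frac32\,(2\kappa^2\ell)^{1/3}+O(\log\ell)\Big\}\qquad\text{as }\alpha\to0 .
$$

*Remark 3.* Energies of concave majorants are familiar from order-restricted inference (Groeneboom and Pyke, 1983). The one-sided variable $\mathcal E(B)$ is a mixture of chi-square variables. The mixing weights are conic intrinsic volumes of the Ornstein–Uhlenbeck spiral, which are studied by Kabluchko (2026). We claim no novelty for these weights, and derive the form that we need in Lemma 4.

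## 5 Conclusions

A cumulative chi-squared test with a maximum likelihood fit keeps a meaningful level when its grid is chosen after the data. Over balanced grids, Pearson's test does not, and neither does a cumulative test with $\beta>0$. The weights that protect the estimator against outlying counts make it sensitive to the placement of the cells. When $\beta>0$ is used with grouped failure times, the grid should therefore be fixed before the data are examined, as the theory of Martín (2026) assumes.

The results are asymptotic. The constants of Theorems 1 and 2 are not explicit, and the proof of Theorem 1 gives a small constant when $K-1$ is small or, for the cumulative tests, when $\beta$ is small. Theorem 3 is not meant as a numerical approximation at $\alpha=0.05$. We have not determined the exact constant when the parameter is estimated.

## Appendix: proofs

The constants $c,C>0$ may change from line to line. They do not depend on $G$, $n$, $\alpha$, or the indices $k,\sigma$ introduced below. The standard normal tail is $\overline\Phi$. We use repeatedly that $F'$ is bounded above and away from zero on $(0,\tau_2]$, and that $1\le w_j\le C/t_j$.

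**Lemma 2.** *Let $H$ be the survival function of a weighted chi-square variable $Q$ whose nonnegative weights have maximum $\lambda_1>0$ and sum $\Lambda\le D\lambda_1$. Then, for $x\ge0$,*
$$
H(\lambda_1x)\ge2\overline\Phi(\sqrt x),\qquad H(x)\le\sqrt2\,e^{-x/(4\Lambda)} .
$$
*For $x\ge1$, also $H(\lambda_1x)\le e^{1/2}x^{D/2}e^{-x/2}$.*

*Proof.* The first bound keeps only the largest term of $Q$. Jensen's inequality gives $\mathrm Ee^{Q/(4\Lambda)}\le\mathrm Ee^{\chi_1^2/4}=\sqrt2$, and hence the second. For $0\le\rho<1$, convexity of $y\mapsto-\log(1-\rho y)$ gives $\mathrm Ee^{\rho Q/(2\lambda_1)}\le(1-\rho)^{-D/2}$. Markov's inequality with $\rho=1-1/x$ gives the third. $\square$

Define $u_\alpha,v_\alpha>0$ by $2\overline\Phi(u_\alpha)=\alpha$ and $v_\alpha^2=2\ell+(D+1)\log\ell$. For small $\alpha$,
$$
u_\alpha^2=2\ell+O(\log\ell),\qquad H(\lambda_1v_\alpha^2)<\alpha,\qquad \overline\Phi(v_\alpha)\ge\alpha\ell^{-C}. \tag{A.1}
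$$

Let $\iota_1,\iota_2$ be the coordinate vectors of $\mathbb R^2$. For a cell in step $i$ with midpoint $m_j$, we have $\pi_j(\theta)=2e^{-\theta^\top d(m_j)}\sinh(\theta_i\Delta_j/2)$. Hence
$$
s_j(\theta)=-d(m_j)+\frac{\Delta_j}2\coth\Big(\frac{\theta_i\Delta_j}2\Big)\iota_i=-d(m_j)+\big(\theta_i^{-1}+O(\Delta_j^2)\big)\iota_i . \tag{A.2}
$$
Also $s_{L+1}=-d(\tau_2)$. Write $s_G=\sum_js_j\mathbf 1_j$ and $I_G=\sum_j\pi_js_js_j^\top$. These are $\psi_G$ and $A_G$ for $\beta=0$. The function $s_G$ is the conditional expectation, given the cells, of the ungrouped score $s$. This score equals $\iota_i/\theta_i^*-d(t)$ on step $i$, and $-d(\tau_2)$ after $\tau_2$.

**Lemma 3.** *For every grid, the eigenvalues of $I_G$ lie in $[c,C]$, and*
$$
s_G=\sum_{j=1}^L(s_j-s_{j+1})e_{t_j},\qquad \sum_{j=1}^L|s_j-s_{j+1}|\le C .
$$
*For $\beta=0$ and $t\in G$, the function $r_{G,t}$ is the component of $e_t$ orthogonal to the two coordinates of $s_G$.*

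*Proof.* The score $s$ is bounded, and information increases under refinement. So $I_G$ is bounded above, and is bounded below by the information of the partition at $\{\tau_1,\tau_2\}$, which is nonsingular by (A.2). The representation is summation by parts, since $s_G$ has mean zero. The score $s$ has bounded variation, and averaging over cells does not increase the variation. The last statement follows from $\langle e_t,s_G\rangle=\dot F(t)$ for $t\in G$. $\square$

**The test grids.** The lower bounds in Theorems 1 and 2 use one construction. Fix $\gamma\in(1,2)$, with $\gamma<K$ in the case of $\mathcal G_K$. The *base intervals* are the two steps for $\mathcal G_K$. For $\mathcal G(G_0)$ they are the bounded cells of $G_0$ other than the first.

For a large integer $k$, cut each base interval $J$ into $\lceil k|J|\rceil$ equal *blocks*. Write the length of a block as $(2+\gamma)h$, so that $kh\to1/(2+\gamma)$. Given signs $\sigma=(\sigma_i)$, one for each block, cut block $i$ into three cells of lengths
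$$
(h,h,\gamma h)\ \text{ if }\sigma_i=1,\qquad(\gamma h,h,h)\ \text{ if }\sigma_i=-1 .
$$
For large $k$, the resulting grids $G_\sigma$ belong to the family. They all have the same number $L$ of points, and $L/k$ tends to a positive constant.

*Proof of Theorem 1.* For fixed $k$ there are finitely many test grids. By joint convergence, it suffices to prove the corresponding statements for $p(G_\sigma)$ and for $\xi_\sigma=A_{G_\sigma}^{-1}\mathbb W(\psi_{G_\sigma})$, with probability tending to one as $k\to\infty$. The variable $Z=|\mathbb W(1)|+\sup_t|\mathbb W(e_t)|$ is finite and does not depend on $k$.

We first bound the variance of $\xi_\sigma$ for each fixed $\sigma$. With $z=s_{L+1}$,
$$
A_{G_\sigma}=\pi_{L+1}^{1+\beta}zz^\top+k^{-\beta}M_\sigma,\qquad
\psi_{G_\sigma}=\pi_{L+1}^\beta z(\mathbf 1_{L+1}-\pi_{L+1})+k^{-\beta}\big(f_\sigma-\langle f_\sigma,1\rangle\big),
$$
where
$$
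M_\sigma=\sum_{j\le L}(k\pi_j)^\beta\pi_js_js_j^\top,\qquad f_\sigma=\sum_{j\le L}(k\pi_j)^\beta s_j\mathbf 1_j .
$$
Here $c\le k\pi_j\le C$, and $\sum_{j\le L}\pi_js_js_j^\top$ tends, uniformly in $\sigma$, to the positive definite matrix $\int_0^{\tau_2}ss^\top dF$. So $f_\sigma$ is bounded and the eigenvalues of $M_\sigma$ lie in $[c,C]$. Furthermore,
$$
k^{-\beta}A_{G_\sigma}^{-1}\le M_\sigma^{-1},\qquad A_{G_\sigma}^{-1}z=\frac{M_\sigma^{-1}z}{k^{-\beta}+\pi_{L+1}^{1+\beta}z^\top M_\sigma^{-1}z}.
$$
Thus $A_{G_\sigma}^{-1}\psi_{G_\sigma}$ is bounded. Since $|\dot F(t)|\le t$, this gives $\|r_{G_\sigma,t}\|^2\le Ct$. For every fixed $\beta\ge0$ we obtain
$$
\mathrm E|\xi_\sigma|^2\le C,\qquad\Lambda(G_\sigma)\le CL. \tag{A.3}
$$

Now let $\beta>0$, and let $v$ be a unit vector orthogonal to $z$. Multiplying $A_{G_\sigma}\xi_\sigma=\mathbb W(\psi_{G_\sigma})$ by $k^\beta v^\top$ gives
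$$
v^\top M_\sigma\xi_\sigma=\mathbb W(v^\top f_\sigma)-\langle v^\top f_\sigma,1\rangle\,\mathbb W(1).
$$
On block $i$ the function $f_\sigma$ depends only on $\sigma_i$. Hence $v^\top f_\sigma=g_0+\sum_{i\ge1}\sigma_ig_i$, with uniformly bounded functions, where $g_i$ is supported on block $i$. On the initial part of length $h$ of that block,
$$
2g_i(t)=(1-\gamma^\beta)\big(khF'(t)\big)^\beta v^\top s(t)+o(1),
$$
uniformly in $i$ and $t$. We have $v_1\ne0$ because $z_2\neq0$, so $v^\top s$ is affine and nonconstant on the first step. Therefore $\|g_i\|\ge ck^{-1/2}$ for at least $ck$ blocks.

The variables $\mathbb W(g_i)$, $i\ge1$, are independent. So $\sum_{i\ge1}|\mathbb W(g_i)|$ has mean at least $c\sqrt k$ and variance at most $C$. Choose $\sigma_i=\operatorname{sign}\mathbb W(g_i)$. Since $\mathbb W(g_0)=O_P(1)$, we get $|\xi_\sigma|\ge c\sqrt k$ with probability tending to one. This proves the statement about the estimator.

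The vectors $\dot F(\tau_1)$ and $\dot F(\tau_2)$ are linearly independent, and fixed neighbourhoods of $\tau_1$ and $\tau_2$ each contain at least $cL$ inspection times. Thus $\sum_j(\dot F(t_j)^\top\xi)^2\ge cL|\xi|^2$ for all $\xi\in\mathbb R^2$. For the chosen $\sigma$, with probability tending to one,
$$
Q_{G_\sigma}\ge\sum_j\big(\mathbb W(e_{t_j})-\dot F(t_j)^\top\xi_\sigma\big)^2\ge cL|\xi_\sigma|^2-LZ^2\ge cLk .
$$
By (A.3) and Lemma 2, $p(G_\sigma)\le\sqrt2e^{-ck}$.

Finally, consider Pearson's statistic with $\beta\ge0$. For a fixed test grid $G=G_\sigma$, the variables $\zeta_j=\mathbb W(\mathbf 1_j)/\sqrt{\pi_j}$ are independent and standard normal. The limiting standardised residuals are $\zeta_j-\sqrt{\pi_j}\,(\mathbb W(1)+s_j^\top\xi_\sigma)$. With $\xi^0=I_G^{-1}\mathbb W(s_G)$, their sum of squares is
$$
\sum_{j=1}^{L+1}\zeta_j^2-\mathbb W(1)^2-\xi^{0\top}I_G\xi^0+(\xi_\sigma-\xi^0)^\top I_G(\xi_\sigma-\xi^0). \tag{A.4}
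$$
By Lemma 3, this is at least $\sum_j\zeta_j^2-CZ^2$ for all $\sigma$.

In a given block, let $V_+$ and $V_-$ be the sums of the three $\zeta_j^2$ for the two patterns. Each is $\chi_3^2$, and pairs from different blocks are independent. As $k\to\infty$, the law of the pair converges, uniformly over blocks, to the law obtained for a constant density. Under that law $V_+\ne V_-$ almost surely, because the two patterns span different subspaces. Hence $\mathrm E\max(V_+,V_-)\ge3+c$ for large $k$.

Choose the pattern with the larger sum in each block. By Chebyshev's inequality, (A.4) then exceeds $(1+c_0)L$ with probability tending to one, for some $c_0>0$. For each fixed $\sigma$, however, (A.4) is at most a $\chi^2_{L+1}$ variable plus a weighted chi-square variable, whose mean is bounded by (A.3). By Chernoff's bound and Lemma 2, its survival function at $(1+c_0)L$ is at most $Ce^{-cL}$, uniformly in $\sigma$. $\square$

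*Proof of Lemma 1.* We have $t_j\ge j\tau_2/(KL)$ in $\mathcal G_K$, and $t_j\ge\min G_0$ in $\mathcal G(G_0)$. This gives $\sum_jw_j\sqrt{t_j}\le CL$. Lemma 3 gives $\|r_{G,t_j}\|^2\le F(t_j)$, so $\Lambda(G)\le CL$.

For the lower bound, it suffices to find $cL$ inspection times whose functions $r_{G,t}$ have all mutual inner products at least $c$. Note that
$$
\|r_{G,t}-r_{G,t'}\|\le C|t-t'|^{1/2}. \tag{A.5}
$$

In $\mathcal G_K$, we have $s_G\to s$ in $L^2(F)$ as $L\to\infty$, uniformly over grids. So $r_{G,\tau_1/2}$ converges to a function with a jump at $\tau_1/2$, which is not zero. By (A.5), the inspection times in a small fixed neighbourhood of $\tau_1/2$ suffice when $L$ is large. The balanced grids with bounded $L$ form finitely many compact sets. On these, $\lambda_1$ is continuous, and it is positive because $L-2\ge1$.

In $\mathcal G(G_0)$, let $t\in G$ and $G_t=G_0\cup\{t\}$. Conditional expectation given the cells of $G_t$ fixes $e_t$ and maps $s_G$ to $s_{G_t}$. Hence $\|r_{G,t}\|\ge\|r_{G_t,t}\|$ by Lemma 3. The right side is continuous in $t\in[\min G_0,\tau_2]$.

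It is also positive. Indeed, coordinate $i$ of $s$ decreases strictly on step $i$ and takes a smaller constant value afterwards, and each step has at least two cells. So every nonzero combination $v^\top s_{G_t}$ takes at least three values: on the cells after $\tau_1$ if $v_2\ne0$, and on the first step and the last cell if $v_2=0$. The function $e_t$ takes only two values.

Thus $\|r_{G,t}\|\ge c$ for all $t\in G$. Cut $(0,\tau_2]$ into a fixed number of short intervals. One of them contains $cL$ inspection times, and (A.5) concludes the proof. $\square$

*Proof of Proposition 1.* Let $\mathcal F$ be the convex hull of $\{\pm t^{-1/4}e_t:0<t\le\tau_2\}$, and let
$$
\mathcal U=\Big\{\lambda_1(G)^{-1/2}\sum_{j=1}^L a_j\sqrt{w_j}\,r_{G,t_j}:\ G\in\mathcal G,\ \sum_ja_j^2=1\Big\}.
$$
Then $S_{\mathcal G}^{1/2}=\sup_{\phi\in\mathcal U}\mathbb W(\phi)$, and $\|\phi\|\le1$ on $\mathcal U$. Lemma 3 gives $r_{G,t}\in Ct^{1/4}\mathcal F$. By the Cauchy–Schwarz inequality and Lemma 1, it follows that $\mathcal U\subset C\mathcal F$.

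We first prove the tail bound. For $t'<t$,
$$
\|t^{-1/4}e_t-t'^{-1/4}e_{t'}\|^2\le C\big\{(t-t')t^{-1/2}+t'(t'^{-1/2}-t^{-1/2})\big\}\le C(\sqrt t-\sqrt{t'}).
$$
So the generators of $\mathcal F$ have covering numbers $O(\varepsilon^{-2})$. They have the square-integrable envelope $x\mapsto x^{-1/4}+C$. For a class with such an envelope and covering numbers $O(\varepsilon^{-V})$, the convex hull has entropy $O(\varepsilon^{-2V/(V+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Hence $\mathcal U$ can be covered by $e^{C/\varepsilon}$ subsets of diameter at most $\varepsilon$.

We now use the usual partition argument for Gaussian tails (see Samorodnitsky, 1991). By Dudley's bound, the supremum of $\mathbb W$ over each subset has mean at most $C\sqrt\varepsilon$. Gaussian concentration gives, for $u>C\sqrt\varepsilon$,
$$
\mathrm P(S_{\mathcal G}\ge u^2)\le\exp\{C/\varepsilon-(u-C\sqrt\varepsilon)^2/2\}.
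$$
Taking $\varepsilon=u^{-2/3}$ proves the bound for large $x=u^2$. Enlarging $C$ covers all $x\ge1$.

We next prove the convergence. All remainders below are uniform in $G$. The process $t^{-1/4}\mathbb G_ne_t$ converges in law in the supremum norm on $(0,\tau_2]$ (O'Reilly, 1974). Since $\mathcal U\subset C\mathcal F$, the continuous mapping theorem shows that $\sup_{\mathcal U}\mathbb G_n\phi$ converges in law to $S_{\mathcal G}^{1/2}$.

Let $U_G(\theta)=\sum_j\widehat p_js_j(\theta)$. By Lemma 3, $U_G(\theta^*)=n^{-1/2}\mathbb G_ns_G=O_P(n^{-1/2})$. By (A.2), coordinate $i$ of $U_G$ depends only on $\theta_i$ and is nonincreasing. Its derivative is
$$
-\sum_{j\text{ in step }i}\widehat p_j\,\frac{(\Delta_j/2)^2}{\sinh^2(\theta_i\Delta_j/2)} .
$$
The fraction is $\theta_i^{-2}+O(\Delta_j^2)$, and it is uniformly Lipschitz in $\theta_i$ near $\theta_i^*$. Since $\sum_j\Delta_j^2\le\tau_2^2$,
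$$
\nabla U_G(\theta)=-I_G+O\big(\|\widehat F-F\|_\infty+|\theta-\theta^*|\big).
$$
The eigenvalues of $I_G$ are at least $c$. So, with probability tending to one, each coordinate of $U_G$ has a unique zero for every $G$. These zeros maximise the concave log-likelihood, and
$$
\sqrt n(\widehat\theta_{0,G}-\theta^*)=I_G^{-1}\mathbb G_ns_G+O_P(n^{-1/2}).
$$

The first two $\theta$-derivatives of $F_\theta(t)$ are $O(t)$, and $F_\theta(t)\ge ct$ near $\theta^*$. Therefore, uniformly in $t\in G$,
$$
\sqrt n\big(\widehat F(t)-F_{\widehat\theta}(t)\big)=\mathbb G_nr_{G,t}+t\,O_P(n^{-1/2}),\qquad \frac{w(F_{\widehat\theta}(t))}{w(F(t))}=1+O_P(n^{-1/2}).
$$
For $t,t'\in G$,
$$
\langle r_{G,t},r_{G,t'}\rangle=F(t\wedge t')-F(t)F(t')-\dot F(t)^\top I_G^{-1}\dot F(t').
$$
By (A.2), $I_G$ has a uniformly bounded $\theta$-derivative. So the right side has $\theta$-gradient at most $C\sqrt{tt'}$. A Frobenius norm bound now gives $\widehat\lambda_1(G)-\lambda_1(G)=L\,O_P(n^{-1/2})$. Combining these expansions with Lemma 1,
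$$
\sup_G\{T(G)/\widehat\lambda_1(G)\}^{1/2}=\sup_{\phi\in\mathcal U}\mathbb G_n\phi+o_P(1).\qquad\square
$$

*Proof of Theorem 2.* By Lemma 2, $p_n^*\le\alpha$ implies $\sup_GT(G)/\widehat\lambda_1(G)\ge u_\alpha^2$. Proposition 1 and (A.1) give the upper bound.

For the lower bound, let $\phi_\sigma$ be a unit eigenfunction for the largest eigenvalue $\lambda_1=\lambda_1(G_\sigma)$ of the operator
$$
\phi\mapsto\sum_jw_j\langle\phi,r_{G_\sigma,t_j}\rangle\, r_{G_\sigma,t_j}.
$$
Then $Q_{G_\sigma}\ge\lambda_1\mathbb W(\phi_\sigma)^2$. We show that exponentially many of these eigenfunctions are at mutual distances at least $c/k$.

Fix $\sigma$ and put $\Psi(t)=\langle\phi_\sigma,e_t\rangle$. By Lemma 3, $\phi_\sigma$ is constant on cells and orthogonal to $s_{G_\sigma}$. With $y_j=w_j\Psi(t_j)$, the eigenvalue equation gives
$$
\lambda_1\phi_\sigma=\sum_jy_je_{t_j}-q^\top s_{G_\sigma},\qquad \lambda_1=\sum_jw_j\Psi(t_j)^2, \tag{A.6}
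$$
for some $q\in\mathbb R^2$.

Each term of the last sum is at most $C$, and the sum is at least $cL$. At most $C\delta L$ inspection times lie below $\delta$. So, for a small fixed $\delta$, some $t_j\ge\delta$ has $|\Psi(t_j)|\ge c$. Since $|\Psi(t)-\Psi(t')|\le C|t-t'|^{1/2}$, there is a set $\mathcal J_\sigma$ of at least $ck$ blocks in $[\delta/2,\tau_2]$ on which $|\Psi|\ge c$.

Take a block of $\mathcal J_\sigma$, in step $i$, with interior inspection times $t_j$ and $t_{j+1}$. Then $|y_j|\ge c$ and $y_{j+1}-y_j=o(1)$, uniformly as $k\to\infty$. For $m\in\{j,j+1\}$, (A.2) gives
$$
s_m-s_{m+1}=\delta_m\iota_i,\qquad\delta_m=(\Delta_m+\Delta_{m+1})/2+O(k^{-2}).
$$
For either pattern, $|\delta_{j+1}-\delta_j|=(\gamma-1)h/2+O(k^{-2})$.

Let $D_m$ be the value of $\phi_\sigma$ on cell $m$ minus its value on cell $m+1$. By (A.6), $\lambda_1D_m=y_m-q_i\delta_m$. Eliminating $q_i$,
$$
\lambda_1\,|\delta_{j+1}D_j-\delta_jD_{j+1}|=|\delta_{j+1}y_j-\delta_jy_{j+1}|\ge c/k .
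$$
Since $\lambda_1\le Ck$ and $|\delta_m|\le C/k$, one of these two jumps has size at least $c/k$.

Suppose that $\sigma'$ uses the other pattern in this block. Then $\phi_{\sigma'}$ is constant within distance $\min(\gamma-1,2-\gamma)h$ of that jump. The block therefore contributes at least $ck^{-3}$ to $\|\phi_\sigma-\phi_{\sigma'}\|^2$. Consequently, for some $c_1>0$, we have $\|\phi_\sigma-\phi_{\sigma'}\|\ge c_1/k$ whenever $\sigma'$ differs from $\sigma$ on at least a quarter of $\mathcal J_\sigma$.

By Hoeffding's inequality, the proportion of the $\sigma'$ that fail this condition is at most $e^{-|\mathcal J_\sigma|/8}\le e^{-c_2k}$. So a maximal $c_1/k$-separated set of these eigenfunctions has at least $e^{c_2k}$ elements.

For unit vectors $\phi,\phi'$ at distance at least $\varepsilon$ and for $v>0$,
$$
\mathrm P\big(\mathbb W(\phi)>v,\ \mathbb W(\phi')>v\big)\le\mathrm P\big(\mathbb W(\phi+\phi')>2v\big)\le\overline\Phi(v)\,e^{-v^2\varepsilon^2/8}.
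$$
Here we used $\|\phi+\phi'\|^2\le4-\varepsilon^2$ and the fact that $e^{x^2/2}\overline\Phi(x)$ decreases.

Take $v=v_\alpha$, with $D$ supplied by Lemma 1, and $k=\lfloor v^{2/3}\rfloor$. Keep $N=\lfloor e^{c_3k}\rfloor$ separated eigenfunctions, where $c_3=\min(c_2,c_1^2/8)$. Joint convergence on these finitely many grids, (A.1) and Bonferroni's inequality give
$$
\alpha_-\ge\mathrm P\big(\max_\sigma\mathbb W(\phi_\sigma)>v\big)\ge N\overline\Phi(v)\Big(1-\frac N2e^{-c_1^2k/8}\Big)\ge\frac N2\,\alpha\ell^{-C}.
$$
For small $\alpha$, this is at least $\alpha e^{c\ell^{1/3}}$. $\square$

In the remaining proofs we use some elementary properties of the majorant. It has the form $\bar y(x)=\int(x\wedge x')\,d\nu(x')$, where $\nu=-\bar y''$ is a finite measure on $[a,b]$. Moreover,
$$
\mathcal E(y)=\int\bar y\,d\nu=[\nu,\nu],\qquad\text{where }[\nu,\nu']=\iint(x\wedge x')\,d\nu(x)\,d\nu'(x').
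$$
If $y$ is continuous, or vanishes outside a finite set, then $\nu$ is carried by $\{y=\bar y\}$.

*Proof of Proposition 2.* Let $\mu_G$ put mass $w_j(1-F(t_j))^2$ at the odds corresponding to $t_j$. Then $T(G)=\int y_n^2\,d\mu_G$. Also $\lambda_1(G)=\lambda(\mu_G)$, where $\lambda(\mu)$ is the largest eigenvalue of the kernel $x\wedge x'$ in $L^2(\mu)$. Equivalently,
$$
\lambda(\mu)=\sup\Big\{\int g^2d\mu:\ g(0)=0,\ \int_0^\infty g'^2\le1\Big\}.
$$
Taking $g$ proportional to the majorant of $|y_n|$ gives $T(G)\le\lambda_1(G)\,\mathcal E(|y_n|)$.

For the converse we use the ground-state construction familiar from Hardy inequalities. Let $E\subset(a,b)$ be a finite set of continuity points of $y_n$, not all of them zeros. Let $g$ be the majorant of $|y_n|\mathbf 1_E$, let $\nu=-g''$, and put $d\mu=d\nu/g$. Then $g$ is a positive eigenfunction of the positive kernel, with eigenvalue one. By Perron's theorem $\lambda(\mu)=1$. Also
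$$
\int y_n^2\,d\mu=\int g\,d\nu=\mathcal E(|y_n|\mathbf 1_E).
$$

Add to $G_0$ large clusters of inspection times that shrink to the atoms of $\mu$. With suitable proportions between the cluster sizes, multiples of $\mu_G$ converge weakly to $\mu$. The functional $\lambda$ is weakly continuous, because the functions in its supremum are uniformly bounded and equicontinuous on $[a,b]$. Hence $T(G)/\lambda_1(G)\to\mathcal E(|y_n|\mathbf 1_E)$.

Now let $E$ increase to a dense set. The majorants increase to that of $|y_n|$, since $y_n$ is right-continuous and almost surely continuous at $b$. Lower semicontinuity of the energy proves the identity.

The same argument applies to $B$. Testing the kernel against a constant gives $\lambda(\mu)\ge a\,\mu([a,b])$. So $y\mapsto\sup_G\{\int y^2d\mu_G/\lambda(\mu_G)\}^{1/2}$ is a seminorm bounded by $\|y\|_\infty/\sqrt a$. Donsker's theorem gives the convergence. $\square$

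**Lemma 4.** *For $x>0$, $\mathrm P(\mathcal E(B)>x)=\sum_{m\ge1}\omega_m\mathrm P(\chi_m^2>x)$, where*
$$
\omega_m=\frac1{\pi(m-1)!}\int_0^\kappa\frac{y^{m-1}\,dy}{\sqrt{\sinh^2\kappa-\sinh^2y}} .
$$

*Proof.* Fix $z\in(0,1]$ and put $\eta=(z^{-2}-1)/2$, so that $\mathrm Ee^{-\eta\chi_m^2}=z^m$. First let $b-a$ be exponential with rate $q$, independent of $B$. We use two known facts about $\widetilde B(t)=B(a+t)-B(a)$ on $[0,b-a]$.

The lengths $t$ and slopes $g$ of the faces of its concave majorant form a Poisson process with intensity $(2\pi t)^{-1/2}e^{-t(q+g^2/2)}\,dt\,dg$ (Groeneboom, 1983; Pitman and Uribe Bravo, 2012).

Let $M_g$ be the maximum of $\widetilde B(t)-gt$ and $U_g$ its location. They are determined by the faces of slope greater than $g$. With $R_0=\sqrt{g^2+2q}$, the Wiener–Hopf factorisation (Bertoin, 1996, Chapters VI and VII) gives
$$
\mathrm E[e^{-\rho U_g};M_g\in du]=(g+R_0)\exp\big\{-u\big(g+\sqrt{g^2+2q+2\rho}\big)\big\}\,du. \tag{A.7}
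$$

The initial slope of $\bar B$ equals $g>0$ exactly when $B(a)=ag-M_g$. The right side increases in $g$, with derivative $a+U_g$. Given the faces, this slope therefore has density $(a+U_g)\varphi_a(ag-M_g)$ on $(0,\infty)$, where $\varphi_a$ is the $\mathcal N(0,a)$ density. When the slope is $g$,
$$
\mathcal E(B)=(a+U_g)g^2+\sum_{0<g'<g}t\,g'^2 ,
$$
where the sum is over the faces $(t,g')$. For fixed $g$, this sum is independent of $(U_g,M_g)$.

Put $g=z\sqrt{2q}\sinh y$ and $R=\sqrt{2q+g^2/z^2}$, so that $dg=zR\,dy$. The exponential formula for Poisson processes gives
$$
\mathrm E\exp\Big(-\eta\sum_{0<g'<g}tg'^2\Big)=\exp\int_0^g\Big(\frac1{\sqrt{2q+g'^2/z^2}}-\frac1{\sqrt{2q+g'^2}}\Big)dg'=\frac{e^{zy}\sqrt{2q}}{g+R_0}.
$$
Formula (A.7) and its derivative at $\rho=\eta g^2$ give
$$
\mathrm E\big[(a+U_g)e^{-\eta(a+U_g)g^2}\varphi_a(ag-M_g)\big]=\frac{(g+R_0)e^{-aq\sinh^2y}}{\sqrt{2\pi a}}\int_0^\infty\Big(a+\frac uR\Big)e^{-Ru-u^2/(2a)}du .
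$$
The last integral equals $a/R$. Multiplying the two factors and integrating over $g$,
$$
\mathrm E\big[e^{-\eta\mathcal E(B)};\mathcal E(B)>0\big]=z\sqrt{aq/\pi}\int_0^\infty e^{zy-aq\sinh^2y}\,dy .
$$

To return to a fixed $b$, use $\int_r^\infty qe^{-qt}(t-r)^{-1/2}dt=\sqrt{\pi q}\,e^{-qr}$ and $b-a=a\sinh^2\kappa$. Uniqueness of Laplace transforms gives
$$
\mathrm E\big[e^{-\eta\mathcal E(B)};\mathcal E(B)>0\big]=\frac z\pi\int_0^\kappa\frac{e^{zy}\,dy}{\sqrt{\sinh^2\kappa-\sinh^2y}}=\sum_{m\ge1}\omega_mz^m .
$$
This holds for almost every $b$, and then for every $b>a$ by continuity. The last series is the Laplace transform of the stated mixture. $\square$

*Proof of Proposition 3.* Put $S_\pm=\mathcal E(\pm B)$. We first prove the expansion for $S_+$. Lemma 4 gives $\sum_m\omega_mz^m\le Cze^{\kappa z}$ for $z\ge1$. By Chernoff's bound,
$$
\mathrm P(S_+>x)\le Cz\exp\{-x/2+x/(2z^2)+\kappa z\}.
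$$
The choice $z=(x/\kappa)^{1/3}$ gives the upper bound. For the lower bound, keep only the term $m=\lceil(\kappa^2x)^{1/3}\rceil$ and use, for $m\ge2$,
$$
\omega_m\ge\frac{\kappa^m}{\pi\,m!\,\sinh\kappa},\qquad \mathrm P(\chi_m^2>x)\ge\frac{(x/2)^{m/2-1}e^{-x/2}}{\Gamma(m/2)}.
$$
By Stirling's formula, the logarithm of the product of these bounds is
$$
-x/2+3m/2+m\log\big(\kappa\sqrt x/m^{3/2}\big)+O(\log x).
$$
The third term is $O(1)$, so the expansion holds for $S_+$.

We now compare $S$ with $S_\pm$. Let $R$ be the supremum of $\int B\,d\mu$ over the signed measures on $[a,b]$ with total variation at most $2/\sqrt a$ and with $[\mu,\mu]\le1-a^2/(4b^2)$. We claim that
$$
S_+\le S\le\max(S_+,S_-,R^2). \tag{A.8}
$$
The variance of $\int B\,d\mu$ is $[\mu,\mu]$, and $\mathrm ER<\infty$. Gaussian concentration therefore gives $\mathrm P(R^2>x)\le e^{-(1+c)x/2}$ for large $x$. So (A.8) completes the proof.

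Let $g$ be the majorant of $|B|$ and let $\nu=-g''$. For $\nu'=-\bar B''$, the Cauchy–Schwarz inequality gives
$$
S_+=\int\bar B\,d\nu'\le\int g\,d\nu'=[\nu,\nu']\le\sqrt{SS_+}.
$$
This proves the first inequality of (A.8).

For the second, write $\nu=\nu_++\nu_-$, where $\nu_\pm$ is carried by $\{B=\pm g\}$. If $\nu_-=0$, then $S=\int B\,d\nu\le\int\bar B\,d\nu\le\sqrt{S_+S}$, so $S\le S_+$. The case $\nu_+=0$ is symmetric.

Suppose that both parts are nonzero. By homogeneity, rescale the path so that $S=[\nu,\nu]=1$. Then the mass of $\nu$ lies in $[b^{-1/2},a^{-1/2}]$, and $g\le\sqrt b$. By symmetry, assume that $\nu_+$ has at least half of the mass. Choose $x_0$ with $B(x_0)=-g(x_0)$, and put
$$
\varepsilon=ab^{-3/2},\qquad\mu=\nu_+-\nu_--\varepsilon\delta_{x_0},\qquad r=1+\varepsilon g(x_0)\in[1,2].
$$
Then $\int B\,d\mu=r$. Since the kernel lies between $a$ and $b$,
$$
\begin{aligned}
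[\mu,\mu]&=[\nu+\varepsilon\delta_{x_0},\nu+\varepsilon\delta_{x_0}]-4[\nu_+,\nu_-+\varepsilon\delta_{x_0}]\\
&\le r^2+\varepsilon^2b-2\varepsilon a/\sqrt b=r^2-a^2/b^2 .
\end{aligned}
$$
The total variation of $\mu$ is at most $a^{-1/2}+\varepsilon\le2/\sqrt a$. So $\mu/r$ is admissible in the definition of $R$, and $R\ge1=\sqrt S$. $\square$

*Proof of Theorem 3.* For every grid, $\Lambda(G)\le b\,\mu_G([a,b])\le(b/a)\lambda_1(G)$. Thus Lemma 2 and (A.1) apply with $D=b/a$. By Proposition 2, up to null sets,
$$
\{\mathcal E(|y_n|)>v_\alpha^2\}\subset\{p_n^*\le\alpha\}\subset\{\mathcal E(|y_n|)\ge u_\alpha^2\}.
$$
Hence $\mathrm P(S>v_\alpha^2)\le\alpha_-\le\alpha_+\le\mathrm P(S\ge u_\alpha^2)$. Both thresholds equal $2\ell+O(\log\ell)$, and Proposition 3 gives the result. $\square$
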